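# The price of avoiding projections in inverse-strongly monotone mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixed equilibrium problem for a monotone bifunction and a $1$-inverse-strongly monotone mapping $A$ on a closed convex set of diameter at most $1$. The usual resolvent step is replaced by a subproblem with no proximal term, which is a linear minimization when the bifunction vanishes. The mapping $A$ may be evaluated only within distance $\delta$ of the set. We prove that, in an infinite-dimensional Hilbert space, the worst-case number of subproblems that deterministic methods need to reach a small dual gap $\varepsilon$ is, up to absolute constants,

$$\frac1\varepsilon+\min\Big\{\frac1{\varepsilon^2},\ \frac1{\delta\sqrt\varepsilon}\Big\}.$$

This order is attained with $O(1/\varepsilon)$ evaluations of $A$, which is also optimal. For mixed variational inequalities, the same results hold for the primal gap. Thus the Frank-Wolfe complexity $O(1/\varepsilon)$ extends from gradients to inverse-strongly monotone mappings exactly when $\delta$ is at least of order $\sqrt\varepsilon$. As an application, on a bounded set we approximate the minimum norm common solution of a mixed equilibrium problem and a fixed point problem for a strict pseudo-contraction, using neither projections nor resolvents.

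**MSC:** 47J25; 47H05; 47H09; 90C33; 90C60

**Keywords:** mixed equilibrium problem; inverse-strongly monotone mapping; linear minimization oracle; oracle complexity; minimum norm element

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the mixed equilibrium problem asks for a point $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $MEP$ for the set of such points. When $F(x,y)=\varphi(y)-\varphi(x)$ for a convex lower semicontinuous $\varphi:C\to\mathbb R$, problem (1.1) is the mixed variational inequality

$$\varphi(y)-\varphi(z)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

The choice $\varphi=0$ gives the classical variational inequality.

Following Moudafi [18] and Takahashi and Takahashi [21], Yao, Liou and Kang [24] treated (1.1) for an inverse-strongly monotone $A$, together with a strict pseudo-contraction $S$. Their algorithm is

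$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-\alpha_nu_n-(1-\alpha_n)x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\gamma z_n+(1-\gamma)Sz_n\big).\end{cases}\tag{1.3}$$

For $u_n=0$ and suitable parameters, it converges strongly to the minimum norm common solution, and no projection appears in its formulas. However, the first line of (1.3) is a proximal step, and for $F=0$ it is a projection onto $C$. To remove the projection altogether, one can drop the proximal term and allow only the following subproblem: given $y\in H$, find $v\in C$ with

$$F(v,u)+\langle y,u-v\rangle\ge0,\quad\forall u\in C.\tag{1.4}$$

For $F=0$ this is a linear minimization over $C$, which on many sets is much cheaper than a projection. How many subproblems (1.4) does it take to solve (1.1)?

Suppose that $C$ is bounded and $F=0$. If $A$ is the Lipschitz gradient of a convex function, the method of Frank and Wolfe [6] reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ linear minimizations, and this is optimal [12, 15]. For more general monotone problems, Juditsky and Nemirovski [13] and He and Harchaoui [10] gave methods that use $O(1/\varepsilon^2)$ of them. Strongly convex-concave and strongly monotone problems were considered in [7, 20]. Recently, Hough [11] proved convergence of the Frank-Wolfe iteration for smooth monotone mappings in finite dimensions, with rates on strongly convex sets, and Harks [9] obtained rates on polytopes under further assumptions.

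Inverse-strongly monotone mappings lie between Lipschitz convex gradients and Lipschitz monotone mappings, so either $1/\varepsilon$ or $1/\varepsilon^2$ might be expected. We show that the answer depends on a detail of the setting of [24], namely that $A$ is given only on $C$. This detail looks harmless, since Kirszbraun's theorem extends $A$ to $H$ with the same constant. But the extension cannot be computed cheaply from linear minimizations.

Normalize the diameter of $C$ and the constant of $A$ to $1$, and allow evaluations of $A$ within distance $\delta$ of $C$. For deterministic methods in infinite dimensions, we prove that the optimal number of subproblems has the following order.

| Distance allowed | Number of subproblems |
|---|---|
| $0\le\delta\le\varepsilon^{3/2}$ | $\varepsilon^{-2}$ |
| $\varepsilon^{3/2}\le\delta\le\varepsilon^{1/2}$ | $\delta^{-1}\varepsilon^{-1/2}$ |
| $\varepsilon^{1/2}\le\delta\le\infty$ | $\varepsilon^{-1}$ |

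For a general monotone bifunction, accuracy is measured by the dual gap. For (1.2), the result also holds when the inequality itself must be satisfied up to $\varepsilon$. The lower bounds hold already for $F=0$, however many evaluations of $A$ are made. The upper bounds use only $O(1/\varepsilon)$ evaluations, as many as are needed even when projections are free.

Several ingredients have precedents. Approximating a proximal step by Frank-Wolfe iterations, as in Step 1 of the proof of Theorem 3.1, comes from [10, 16]. The two lower bounds of order $1/\varepsilon$ adapt known examples [12, 15, 19] (see also [4]), and the resisting oracle technique is due to Nemirovski and Yudin [17]. Our main algorithm draws on infeasible evaluations [22], conditional gradient steps for a coupling penalty [25], evaluation at running averages [3] and Halpern's anchoring [8]. Lemma 2.5 is related in spirit to recursive regularization [1] and to contracting-point methods [5]. The main contributions here are the lower bound $\min\{\varepsilon^{-2},\delta^{-1}\varepsilon^{-1/2}\}$ and the algorithm that matches it.

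## 2 Preliminaries

A mapping $A$ is *$\alpha$-inverse-strongly monotone* on a set if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$

for all $x,y$ in that set. This is equivalent to nonexpansiveness of $I-2\alpha A$, and it makes $A$ Lipschitz with constant $1/\alpha$. For $0\le\kappa<1$, a mapping $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if $I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone.

Bifunctions are subject to the standard conditions:

(H1) $F$ vanishes on the diagonal;

(H2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ whenever $x,y,z\in C$;

(H4) every function $F(x,\cdot)$ is convex and lower semicontinuous.

The *dual gap* and the *primal gap* of $x\in C$ are

$$g_d(x)=\sup_{u\in C}\{F(u,x)+\langle Au,x-u\rangle\},\qquad g_p(x)=\sup_{u\in C}\{-F(x,u)+\langle Ax,x-u\rangle\}.$$

By monotonicity, $0\le g_d\le g_p$. The bound $g_p(x)\le\varepsilon$ says that $x$ satisfies (1.1) with $-\varepsilon$ on the right.

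Fix $\alpha,D>0$ and $\delta\in[0,\infty]$, and let $C_\delta=\{z\in H:\operatorname{dist}(z,C)\le\delta\}$. A *problem* consists of a set $C$ of diameter at most $D$, a point $x_0\in C$, a bifunction $F$ satisfying (H1)-(H4), and a mapping $A$ that is $\alpha$-inverse-strongly monotone on $C_\delta$.

A *method* is a deterministic procedure that knows $\alpha,D,\delta,x_0$ and the target accuracy. It learns about $C$, $F$ and $A$ only through two operations:

- a *call* submits $y\in H$ and receives some solution $V(y)$ of (1.4);
- an *evaluation* submits a point $z$ and receives $Az$.

Other computations are free. On every problem, and whichever solutions the calls return, the method must keep its evaluation points in $C_\delta$, stop after finitely many operations, and output a point of $C$. By (H2), each answer $v=V(y)$ satisfies

$$F(u,v)+\langle y,v-u\rangle\le0,\quad\forall u\in C.\tag{2.1}$$

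Replacing $C,F,A$ by $D^{-1}C$, $\alpha D^{-2}F(D\cdot,D\cdot)$, $\alpha D^{-1}A(D\cdot)$ reduces everything to $\alpha=D=1$. An accuracy $\varepsilon$ and a distance $\delta$ then become

$$\bar\varepsilon=\alpha\varepsilon/D^2,\qquad\bar\delta=\delta/D.$$

With the conventions $1/0=\infty$ and $1/\infty=0$, put

$$N(\varepsilon,\delta)=\frac1\varepsilon+\min\Big\{\frac1{\varepsilon^2},\frac1{\delta\sqrt\varepsilon}\Big\}.$$

The proofs rest on six lemmas.

**Lemma 2.1** [2] *Let $C$ be bounded and let $G$ satisfy* (H1)-(H4). *Then*

$$EP(G)=\{x\in C:G(x,y)\ge0,\ \forall y\in C\}$$

*is nonempty, closed and convex, and it equals $\{x\in C:G(y,x)\le0,\ \forall y\in C\}$.*

In particular, (1.4) is solvable, and both gaps vanish exactly on $MEP$.

**Lemma 2.2** [14, 23] *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

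**Lemma 2.3** *If $A$ is $1$-inverse-strongly monotone on a set containing $u$ and $z$, then*

$$\langle Au,x-u\rangle\le\langle Az,x-u\rangle+\tfrac14\|x-z\|^2,\quad\forall x\in H.$$

*Proof* Splitting $x-u=(x-z)+(z-u)$ gives

$$\langle Au-Az,x-u\rangle\le\|Au-Az\|\|x-z\|-\|Au-Az\|^2\le\tfrac14\|x-z\|^2.\qquad\square$$

**Lemma 2.4** *For $0<\delta<\infty$ and $R>0$, define*

$$\Psi(d)=-R\|d\|-R\delta\log(1-\|d\|/\delta),\quad\|d\|<\delta.$$

*Let $p=\nabla\Psi(d)$ and $p'=\nabla\Psi(d')$. Then*

(i) *$p=Rd/(\delta-\|d\|)$ and $d=\delta p/(R+\|p\|)$;*

(ii) *$\frac R{2\delta}\|d\|^2\le\Psi(d)\le\langle p,d\rangle$;*

(iii) *$\displaystyle\Psi(d)-\Psi(d')-\langle p',d-d'\rangle\ge\frac{\delta R\|p'-p\|^2}{4(R^2+\|p\|^2+\|p'\|^2)}$.*

*Proof* The radial derivative of $\Psi$ at radius $t$ is $Rt/(\delta-t)$. It is increasing and at least $Rt/\delta$, which gives (i) and (ii).

The conjugate function is $\Psi^*(p)=\delta\|p\|-\delta R\log(1+\|p\|/R)$. Its Hessian equals $\delta R/(R+\|p\|)^2$ in the radial direction and has the larger value $\delta/(R+\|p\|)$ in the orthogonal directions. The left side of (iii) equals

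$$\Psi^*(p')-\Psi^*(p)-\langle\nabla\Psi^*(p),p'-p\rangle.$$

Every $\xi$ in the segment $[p,p']$ satisfies $(R+\|\xi\|)^2\le2(R^2+\|p\|^2+\|p'\|^2)$, so Taylor's formula yields (iii). $\square$

The next lemma turns small dual gaps into a small primal gap.

**Lemma 2.5** *Consider* (1.2) *with $\operatorname{diam}C\le1$ and $A$ nonexpansive on $C$. Let $v_0,\dots,v_{K-1}\in C$, and define affine mappings by*

$$P_0=I,\qquad P_{k+1}u=P_k\Big(\frac{v_k+u}2\Big).$$

*Suppose that*

$$\varphi(v_k)-\varphi(u)+\langle AP_ku,v_k-u\rangle\le\varepsilon_k,\quad\forall u\in C,\ 0\le k<K.\tag{2.2}$$

*Put $v_K=V(AP_Kx_0)$ and $x=P_Kv_K$. Then $g_p(x)\le\sum_{k<K}\varepsilon_k+2^{-K}$.*

*Proof* Each $P_k$ maps $C$ into $C$ and has linear part $2^{-k}I$. Set $u_K=v_K$ and $u_k=(v_k+u_{k+1})/2$ for $k<K$. Then $P_ku_k=x$ for every $k$, and in particular $u_0=x$.

The function $\ell=\varphi+\langle Ax,\cdot\rangle$ is convex. Together with (2.2) at $u=u_k$, this gives

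$$\ell(u_k)-\ell(u_{k+1})\le\ell(v_k)-\ell(u_k)\le\varepsilon_k.$$

Hence $\ell(x)-\ell(v_K)\le\sum_{k<K}\varepsilon_k$. For $u\in C$, (2.1) gives

$$\ell(v_K)-\ell(u)\le\langle Ax-AP_Kx_0,v_K-u\rangle\le2^{-K}.$$

Since $g_p(x)=\ell(x)-\inf_C\ell$, the result follows. $\square$

**Lemma 2.6** *Let $T$ be nonexpansive on a finite set $Z\subset H$, let $u,x\in H$, and let $0<h\le1$. Suppose that*

$$\|z-u\|^2-\|Tz-u\|^2\ge h,\quad\forall z\in Z.$$

*Let $f$ be a unit vector orthogonal to $Z$, $T(Z)$, $u$ and $x$, and put $w=u+f$. Then there is a $1$-inverse-strongly monotone $A:H\to H$ that equals $(I-T)/2$ on $Z$ and satisfies $\langle Aw,x-w\rangle=h/6$.*

*Proof* Define $Tw=u+(1+h/3)f$. Since $(1+h/3)^2\le1+h$, for $z\in Z$ we have

$$\|Tz-Tw\|^2\le\|Tz-u\|^2+1+h\le\|z-u\|^2+1=\|z-w\|^2.$$

Extend $T$ by Lemma 2.2 and take $A=(I-T)/2$. Then $Aw=-hf/6$, which gives the last assertion. $\square$

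## 3 Main results

We first construct the methods and then prove that they are optimal.

**Theorem 3.1** *There is an absolute constant $c$ with the following property. Let $C$ have diameter at most $D$, let $F$ satisfy* (H1)-(H4), *and let $A$ be $\alpha$-inverse-strongly monotone on $C_\delta$, where $0\le\delta\le\infty$. Let $0<\bar\varepsilon\le1$.*

(i) *There is a method that finds $x\in C$ with $g_d(x)\le\varepsilon$, using at most $cN(\bar\varepsilon,\bar\delta)$ calls and at most $c/\bar\varepsilon$ evaluations, all in $C_\delta$.*

(ii) *For the mixed variational inequality* (1.2), *the same holds with $g_p$ in place of $g_d$.*

*Proof* We may take $\alpha=D=1$. In Steps 1-4, $u$ is an arbitrary point of $C$.

**Step 1. A method that evaluates $A$ only on $C$.** Let $m=\lceil3/\varepsilon\rceil$. Given $q\in C$, put

$$\phi(\xi)=\langle Aq,\xi\rangle+\tfrac12\|\xi-q\|^2.$$

Starting from $\xi_0=q$, compute

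$$\xi_{j+1}=(1-\gamma_j)\xi_j+\gamma_jV(\nabla\phi(\xi_j)),\qquad\gamma_j=\frac2{j+2},\quad0\le j<m.$$

Write $\Delta_j=F(u,\xi_j)+\phi(\xi_j)-\phi(u)$. We use (H4), (2.1) and the identity

$$\langle\nabla\phi(\xi_j),u-\xi_j\rangle=\phi(u)-\phi(\xi_j)-\tfrac12\|\xi_j-u\|^2$$

to obtain

$$\Delta_{j+1}\le(1-\gamma_j)\Delta_j-\frac{\gamma_j}2\|\xi_j-u\|^2+\frac{\gamma_j^2}2.$$

Multiply by $(j+1)(j+2)$ and sum over $j<m$. With $q'=\frac2{m(m+1)}\sum_{j<m}(j+1)\xi_j\in C$, convexity gives

$$\Delta_m+\tfrac12\|q'-u\|^2\le\frac2{m+1}.$$

By Lemma 2.3,

$$F(u,\xi_m)+\langle Au,\xi_m-u\rangle\le\tfrac12\|q-u\|^2-\tfrac12\|q'-u\|^2+\frac2{m+1}.$$

Perform this procedure $m$ times, starting at $q=x_0$ and replacing $q$ by $q'$ each time. The mean of the $m$ points $\xi_m$ has dual gap at most $\frac1{2m}+\frac2{m+1}\le\varepsilon$. The cost is $m^2$ calls and $m$ evaluations.

It remains, for (i), to achieve $O(1/\varepsilon+1/(\delta\sqrt\varepsilon))$ calls and $O(1/\varepsilon)$ evaluations when $0<\delta<\infty$. The case $\delta=\infty$ then follows by using $\delta=1$.

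**Step 2. A method that evaluates $A$ near $C$.** For a level $\eta\in\{1,\frac12,\frac14,\dots\}$, set

$$R=4\delta+\sqrt\eta,\qquad m=\lceil R/\delta\rceil,\qquad\gamma=\frac\eta{16m},\qquad\beta=1-(1-\gamma)^m.$$

Then

$$\eta/32\le\beta\le m\gamma=\eta/16.\tag{3.1}$$

Let $\Psi$ be as in Lemma 2.4. A *state* is a triple $(x,z,q)$ with $x\in C$, $\|x-z\|<\delta$ and $q\in H$, for which $y=Az$ is known.

A *round* transforms a state as follows. Put $\tilde q=(1-\beta)q+\beta x_0$ and $(x^0,z^0)=(x,z)$. Writing $d^j=x^j-z^j$ and $p^j=\nabla\Psi(d^j)$, compute for $0\le j<m$

$$\begin{cases}v^j=V(y+p^j),\\ x^{j+1}=(1-\gamma)x^j+\gamma v^j,\\ z^{j+1}=(1-\gamma)z^j+\gamma(\tilde q+p^{j+1}).\end{cases}\tag{3.2}$$

By Lemma 2.4(i), the last line is equivalent to

$$\frac{\delta p^{j+1}}{R+\|p^{j+1}\|}+\gamma p^{j+1}=(1-\gamma)d^j+\gamma(v^j-\tilde q).$$

This equation has a unique solution. It is a nonnegative multiple of the right side, found from a scalar quadratic equation, and it gives $\|d^{j+1}\|<\delta$.

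Now evaluate $A$ at $z^m\in C_\delta$ and put

$$s=z+\frac{z^m-z}\beta,\qquad a=\frac{Az^m-Az}\beta,\qquad(x',z',q')=(x^m,z^m,s-a).\tag{3.3}$$

Thus a round uses $m$ calls and one evaluation.

**Step 3. The effect of one round.** With $d=x-z$ and $p=\nabla\Psi(d)$, define

$$E(x,z,q)=F(u,x)+\langle Az,x-u\rangle+\Psi(d)+\frac\gamma8\|p\|^2+\frac\beta2\|q-u\|^2.$$

We claim that

$$E(x',z',q')\le(1-\beta)E(x,z,q)+\frac{\beta\eta}{10}.\tag{3.4}$$

Let $\Gamma_j=F(u,x^j)+\langle y,x^j-u\rangle$. By (H4) and (2.1),

$$\Gamma_{j+1}\le(1-\gamma)\Gamma_j-\gamma\langle p^j,v^j-u\rangle.$$

Let $B_j=\Psi(d^j)-\Psi(d^{j+1})-\langle p^{j+1},d^j-d^{j+1}\rangle$. By Lemma 2.4(ii) and (3.2),

$$\begin{aligned}\Psi(d^{j+1})-(1-\gamma)\Psi(d^j)&=\gamma\Psi(d^{j+1})+(1-\gamma)\big(\langle p^{j+1},d^{j+1}-d^j\rangle-B_j\big)\\&\le\langle p^{j+1},d^{j+1}-(1-\gamma)d^j\rangle-(1-\gamma)B_j\\&=\gamma\langle p^{j+1},v^j-\tilde q-p^{j+1}\rangle-(1-\gamma)B_j.\end{aligned}$$

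Adding these two estimates and using $\|v^j-u\|\le1$, we get

$$\begin{aligned}\Gamma_{j+1}+\Psi(d^{j+1})\le{}&(1-\gamma)\big(\Gamma_j+\Psi(d^j)\big)-\gamma\langle p^{j+1},\tilde q-u\rangle-\gamma\|p^{j+1}\|^2\\&+\gamma\|p^{j+1}-p^j\|-(1-\gamma)B_j.\end{aligned}\tag{3.5}$$

We have $\gamma\le\eta\delta/(16R)$, $\gamma\le1/16$ and $\eta\le R^2$. By Lemma 2.4(iii) and the inequality $\gamma t-kt^2\le\gamma^2/(4k)$, the last line of (3.5) is at most

$$\frac{\gamma^2\big(R^2+\|p^j\|^2+\|p^{j+1}\|^2\big)}{(1-\gamma)\delta R}\le\frac\gamma{15}\big(\eta+\|p^j\|^2+\|p^{j+1}\|^2\big).$$

Put $W_j=\Gamma_j+\Psi(d^j)+\frac\gamma8\|p^j\|^2$. Since $\frac1{15}\le\frac{1-\gamma}8$ and $\frac1{15}+\frac18\le\frac14$, it follows that

$$W_{j+1}\le(1-\gamma)W_j+\gamma\Big(\frac\eta{15}-\langle p^{j+1},\tilde q-u\rangle-\frac34\|p^{j+1}\|^2\Big).\tag{3.6}$$

The weights $\omega_j=\gamma(1-\gamma)^{m-j}/\beta$, $1\le j\le m$, have sum $1$, and $\omega_m\ge1/m$. Let $\bar p=\sum_j\omega_jp^j$. Then $s=\tilde q+\bar p$ by (3.2) and (3.3), and

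$$\frac34\sum_j\omega_j\|p^j\|^2\ge\frac12\|\bar p\|^2+\frac{\|p^m\|^2}{4m}.$$

Iterating (3.6) therefore gives

$$W_m\le(1-\beta)W_0+\beta\Big(\frac\eta{15}+\frac12\|\tilde q-u\|^2-\frac12\|s-u\|^2-\frac{\|p^m\|^2}{4m}\Big).\tag{3.7}$$

Next we account for the new value of $A$. Inverse-strong monotonicity at $z$ and $z^m$ says that $\langle a,s-z\rangle\ge\|a\|^2$. Also, $x'-s=d^m-(1-\beta)(s-z)$. Hence

$$\begin{aligned}\langle a,x'-u\rangle+\tfrac12\|q'-u\|^2-\tfrac12\|s-u\|^2&=\langle a,x'-s\rangle+\tfrac12\|a\|^2\\&\le\langle a,d^m\rangle-\big(\tfrac12-\beta\big)\|a\|^2\\&\le\tfrac47\|d^m\|^2\le\frac{\|p^m\|^2}{4m}.\end{aligned}\tag{3.8}$$

For the last inequality, note that $k=R/\delta\ge4$ satisfies $\|d^m\|\le\|p^m\|/k$ and $16m\le16(k+1)\le7k^2$.

By definition,

$$E(x',z',q')=W_m+\beta\langle a,x'-u\rangle+\frac\beta2\|q'-u\|^2.$$

Moreover, $\|\tilde q-u\|^2\le(1-\beta)\|q-u\|^2+\beta$. So (3.7) and (3.8) yield

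$$E(x',z',q')\le(1-\beta)E(x,z,q)+\beta\Big(\frac\eta{15}+\frac\beta2\Big).$$

In view of (3.1), this proves (3.4).

**Step 4. Counting the operations.** Start at level $\eta=1$ with $x=z=q=V(Ax_0)$. By (2.1),

$$E\le\langle Ax-Ax_0,x-u\rangle+\beta/2\le2.$$

At each level perform $32/\eta$ rounds, then halve $\eta$ and keep the state. If $E\le2\eta$ at the start of a level, then by (3.1) and (3.4) we have, at its end,

$$E\le2\eta\exp(-1)+\eta/10\le\eta.$$

Halving $\eta$ does not increase $E$. Indeed, $R$ decreases, and $\Psi(d)$ and $p$ are proportional to $R$ for fixed $d$. The integer $m=4+\lceil\sqrt\eta/\delta\rceil$ drops by a factor of at most $2$, so $\gamma$ does not increase. Neither does $\beta$, by (3.1). By induction, $E\le\eta$ at the end of every level, for every $u\in C$.

Lemmas 2.3 and 2.4(ii) show that $F(u,x)+\langle Au,x-u\rangle\le E$. Thus $g_d(x)\le\varepsilon$ at the end of the first level with $\eta\le\varepsilon$. A level costs $32/\eta$ evaluations and

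$$\frac{32m}\eta\le\frac{160}\eta+\frac{32}{\delta\sqrt\eta}$$

calls. Summing these geometric series, and choosing the cheaper of this method and that of Step 1, proves (i).

**Step 5. The primal gap.** We apply Lemma 2.5 with

$$K=\lceil\log_2(2/\varepsilon)\rceil,\qquad\varepsilon_k=2^{-k/2}\varepsilon/8.$$

The mapping $P_k$ sends $C_\delta$ into itself, and $AP_k$ is $2^k$-inverse-strongly monotone there. Condition (2.2) asks for dual gap at most $\varepsilon_k$ for this mapping. Its normalized accuracy is $2^{k/2}\varepsilon/8$, which is at most $1$ for $k<K$.

By (i), we can therefore find $v_0,v_1,\dots,v_{K-1}$ in turn. The point $v_k$ costs at most

$$cN(2^{k/2}\varepsilon/8,\delta)\le64c\,2^{-k/4}N(\varepsilon,\delta)$$

calls and $8c\,2^{-k/2}/\varepsilon$ evaluations. Both bounds are summable in $k$, and $v_K$ needs one more operation of each kind. Finally,

$$g_p(x)\le\sum_{k<K}\varepsilon_k+2^{-K}\le\varepsilon.$$

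Enlarging $c$ proves (ii). $\square$

**Theorem 3.2** *Let $H$ be infinite-dimensional, $0\le\delta\le\infty$ and $n\ge1$. Consider only problems in which $F=0$ and $A$ is $\alpha$-inverse-strongly monotone on all of $H$, with evaluations still confined to $C_\delta$. Fix a deterministic method for these problems, and denote its output by $\hat x$.*

(i) *If it always makes at most $n$ calls, then, regardless of the number of evaluations, there is a problem on which*

$$g_d(\hat x)\ge\frac{D^2}{72\alpha}\max\Big\{\frac1n,\ \min\Big\{\frac1{\sqrt n},\frac1{(24\bar\delta n)^2}\Big\}\Big\}.$$

(ii) *If it always makes at most $n$ evaluations, then there is a problem on which $g_d(\hat x)\ge D^2/(54\alpha n)$. This holds even if $C$ is a ball known to the method.*

*Proof* By scaling, take $\alpha=1$ and $D=3$. We construct the answers while the method runs, and then exhibit a problem consistent with them.

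**Step 1. Answering calls.** Fix $0\le h\le n^{-1/2}$. We shall choose orthonormal vectors $f_0,f_1,\dots$ and set

$$u_t=-h\sum_{i=0}^tf_i,\qquad v_j=f_j-h\sum_{i<j}f_i,\qquad K_t=\operatorname{conv}\{v_0,\dots,v_t\}.$$

For $i<j\le n+1$ we have $\|v_i-v_j\|^2\le(1+h)^2+nh^2+1\le6$. So all the sets $K_t$ that occur have diameter less than $3$.

Take $x_0=v_0$. *Stage $t$* is the period after exactly $t$ calls, during which $f_0,\dots,f_t$ are fixed. When the next call submits $y$, choose $f_{t+1}$ orthogonal to $f_0,\dots,f_t$, to $y$, and to every vector submitted or returned so far. Return the first of $v_0,\dots,v_{t+1}$ that minimizes $\langle y,\cdot\rangle$. All vertices $v_j$ with $j>t$ will satisfy $\langle y,v_j\rangle=\langle y,u_t\rangle$. Hence this answer remains correct for every later set $K_j$.

Evaluations will be answered by $Az=(z-Tz)/2$, with $T$ kept nonexpansive on the set $Z$ of evaluated points. By Lemma 2.2, the history at any moment of stage $t$ is then consistent with a problem in which $C=K_t$. This has three consequences:

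- every point evaluated at stage $t$ lies within distance $\delta$ of $K_t$;
- an output produced at stage $t$ lies in $K_t$;
- no stage contains infinitely many evaluations, since otherwise Lemma 2.2 would give a problem on which the method does not stop.

Thus the method stops at some stage $t\le n$.

**Step 2. The bound of order $1/n$.** Take $h=0$ and $A=I$. Each answer $v$ to a call $y$ satisfies $\langle y,v\rangle\le0$. So the final history is also consistent with $C=\operatorname{conv}(K_t\cup\{0\})$. Since $\hat x\in K_t$, we have $\|\hat x\|^2\ge1/(n+1)$. Testing the dual gap at $\hat x/2\in C$ gives

$$g_d(\hat x)\ge\frac14\|\hat x\|^2\ge\frac1{8n}.\tag{3.9}$$

**Step 3. A family of affine functions.** Now let

$$h=\min\{n^{-1/2},(8\delta n)^{-2}\}.$$

If $h<1/n$, assertion (i) follows from (3.9). So assume that $hn\ge1$, which forces $\delta<\infty$. Define

$$b_t=h\sum_{i=0}^t(1+h)^{i-t-1}f_i,\qquad\psi_t(z)=2\langle b_t,z-u_t\rangle-\frac h2-2\delta h^{3/2}t.$$

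For $j\le t$ we have $v_j-u_t=f_j+h\sum_{i=j}^tf_i$. Summing geometric series gives

$$\langle b_t,v_j-u_t\rangle=h\quad(j\le t),\qquad\|b_t\|^2<\frac h2,\qquad b_{t+1}=\frac{b_t+hf_{t+1}}{1+h}.\tag{3.10}$$

Suppose that $z=x+d$, where $x\in K_t$, $\|d\|\le\delta$ and $t\le n$. Using (3.10), $hn\ge1$ and $8\delta n\sqrt h\le1$, we obtain

$$\psi_t(z)=\frac{3h}2+2\langle b_t,d\rangle-2\delta h^{3/2}t\ge\frac{3h}2-4\delta h^{3/2}n\ge h.\tag{3.11}$$

If also $z\perp f_{t+1}$, then $d\perp f_{t+1}$, and (3.10) gives

$$\psi_{t+1}(z)-\psi_t(z)=-\frac{2h}{1+h}\langle b_t,d\rangle-2\delta h^{3/2}\le0.\tag{3.12}$$

Finally, put $k_t=h/2-\|b_t\|^2+2\delta h^{3/2}t>0$. Completing the square shows that

$$\|z-u_t\|^2-\psi_t(z)=\|z-u_t-b_t\|^2+k_t,\quad\forall z\in H.\tag{3.13}$$

**Step 4. Answering evaluations.** At stage $t$ we maintain, besides nonexpansiveness of $T$, the condition

$$\|z-u_t\|^2-\|Tz-u_t\|^2\ge\psi_t(z),\quad\forall z\in Z.\tag{3.14}$$

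Initially $Z$ is empty. When a call moves us to stage $t+1$, the left side of (3.14) is unchanged, because $f_{t+1}$ is orthogonal to $z$, $Tz$ and $u_t$. The right side does not increase, by (3.12). So calls preserve (3.14).

Suppose that the method evaluates $A$ at a new point $z^*$. Consider the following mapping from a subset of $H\times\mathbb R$ into $H$:

$$(z,0)\mapsto Tz\quad(z\in Z),\qquad\big(u_t+b_t,\sqrt{k_t}\big)\mapsto u_t.$$

By (3.13) and (3.14), it is nonexpansive. Extend it by Lemma 2.2, and let $Tz^*$ be its value at $(z^*,0)$. Then $T$ is nonexpansive on $Z\cup\{z^*\}$, and (3.13) shows that (3.14) holds at $z^*$. So evaluations preserve (3.14) as well.

When the method stops, at stage $t\le n$, (3.11) and (3.14) give

$$\|z-u_t\|^2-\|Tz-u_t\|^2\ge h,\quad\forall z\in Z.$$

Choose $f_{t+1}$ orthogonal to $f_0,\dots,f_t$, to $\hat x$ and to the whole history. Apply Lemma 2.6 with $u=u_t$, $x=\hat x$ and $f=f_{t+1}$, so that $w=v_{t+1}$. The resulting mapping $A$ and the set $C=K_{t+1}$ are consistent with every answer given. For this problem,

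$$g_d(\hat x)\ge\langle Aw,\hat x-w\rangle=h/6.$$

Together with (3.9), this proves (i).

**Step 5. The number of evaluations.** Let $C$ be the ball of radius $3/2$ about $x_0=0$, answer calls truthfully, and put $\theta=n^{-1/2}$. We may assume that exactly $n$ points $z_1,\dots,z_n$ are evaluated. On receiving $z_k$, choose a unit vector $f_k$ orthogonal to $z_1,\dots,z_k$ and $f_1,\dots,f_{k-1}$. Answer with $(z_k-Tz_k)/2$, where

$$Tz_k=\theta f_1+\sum_{1\le i<k}\langle z_k,f_i\rangle f_{i+1}.$$

These values agree with the nonexpansive mapping $z\mapsto\theta f_1+\sum_{1\le i<n}\langle z,f_i\rangle f_{i+1}$. Let $u=\theta\sum_{i=1}^nf_i$. Since $z_k\perp f_n$,

$$\|Tz_k-u\|^2=\sum_{1\le i<n}\big(\langle z_k,f_i\rangle-\theta\big)^2\le\|z_k-u\|^2-\frac1n.$$

Lemma 2.6 applies with $h=1/n$ and $x=\hat x$. Its point $w$ has norm $\sqrt2$ and so lies in $C$. Hence $g_d(\hat x)\ge1/(6n)$, which proves (ii). $\square$

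**Corollary 3.3** *Let $H$ be infinite-dimensional and $0<\bar\varepsilon<1/72$. Among deterministic methods that guarantee $g_d\le\varepsilon$, the least worst-case number of calls is of order*

$$\frac{D^2}{\alpha\varepsilon}+\min\Big\{\frac{D^4}{\alpha^2\varepsilon^2},\ \frac{D^2}{\delta\sqrt{\alpha\varepsilon}}\Big\},$$

*and the least worst-case number of evaluations is of order $D^2/(\alpha\varepsilon)$. The implied constants are absolute, and one method attains both orders. For* (1.2), *these statements also hold for $g_p$.*

*Proof* Theorem 3.1 gives the upper bounds. If $n\ge1$ calls suffice, Theorem 3.2(i) gives

$$n\ge\frac1{72\bar\varepsilon}>1,\qquad n\ge\min\Big\{\frac1{(72\bar\varepsilon)^2},\frac1{24\bar\delta\sqrt{72\bar\varepsilon}}\Big\}.$$

In particular, a method with no calls cannot succeed. The bound on evaluations follows in the same way from Theorem 3.2(ii). Since $g_p\ge g_d$, the lower bounds apply to both gaps. $\square$

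**Corollary 3.4** *In the setting of Corollary 3.3, fix $\alpha$ and $D$, and let $\delta=\delta(\varepsilon)$ as $\varepsilon\downarrow0$.*

(i) *If $\delta=O(\varepsilon^{3/2})$, and in particular if $A$ is available only on $C$, the optimal number of calls is of order $\varepsilon^{-2}$.*

(ii) *The optimal number of calls is $O(1/\varepsilon)$ if and only if $\liminf_{\varepsilon\downarrow0}\delta(\varepsilon)/\sqrt\varepsilon>0$.*

We end by returning to the problem solved by (1.3).

**Corollary 3.5** *Let $C$ be bounded, let $F$ satisfy* (H1)-(H4), *let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $S:C\to C$ be a $\kappa$-strict pseudo-contraction. Assume that $\Omega=\operatorname{Fix}(S)\cap MEP\ne\emptyset$. Take $u_n\in H$ and positive numbers $\rho_n,\varepsilon_n$ such that*

(c1) *$u_n\to u$;*

(c2) *$\rho_n\to0$ and $\varepsilon_n/\rho_n\to0$.*

*Let $x_n$ be the output of Theorem 3.1*(i), *with $\delta=0$ and accuracy at most $\varepsilon_n$, for $F$ and*

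$$A_nx=Ax+x-Sx+\rho_n(x-u_n).$$

*Then $x_n\to\operatorname{Proj}_\Omega(u)$ strongly. For $u=0$, the limit is the minimum norm element of $\Omega$. The data are accessed only through* (1.4) *and the values of $A$ and $S$ on $C$.*

*Proof* By the Cauchy-Schwarz inequality, $A_n$ is inverse-strongly monotone with constant $\big(\frac1\alpha+\frac2{1-\kappa}+\rho_n\big)^{-1}$. So $x_n$ is well defined. Put

$$G(x,y)=F(x,y)+\langle Ax+x-Sx,y-x\rangle,\qquad G_n(x,y)=F(x,y)+\langle A_nx,y-x\rangle.$$

Both bifunctions satisfy (H1)-(H4), and clearly $\Omega\subset EP(G)$. Conversely, if $x\in EP(G)$ and $p\in\Omega$, monotonicity gives

$$0\le G(x,p)\le-\frac{1-\kappa}2\|x-Sx\|^2.$$

Thus $Sx=x$, and so $x\in\Omega$. Hence $EP(G)=\Omega$.

By Lemma 2.1, choose $w_n\in EP(G_n)$, and let $m_n=(x_n+w_n)/2$. Then

$$0\le G_n(m_n,x_n)+G_n(m_n,w_n)\le\varepsilon_n-G_n(w_n,m_n)-\rho_n\|m_n-w_n\|^2.$$

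Therefore $\|x_n-w_n\|^2\le4\varepsilon_n/\rho_n\to0$.

For each $y\in C$,

$$G(y,w_n)\le\rho_n\langle w_n-u_n,y-w_n\rangle.\tag{3.15}$$

The right side tends to $0$. By (H4) and Lemma 2.1, every weak cluster point of $\{w_n\}$ lies in $\Omega$.

Take $y=p=\operatorname{Proj}_\Omega(u)$ in (3.15). Since $G(p,w_n)\ge0$, we get

$$\|w_n-p\|^2\le\langle u_n-p,w_n-p\rangle.$$

The upper limit of the right side is nonpositive, by (c1) and the characterization of the projection. Hence $w_n\to p$, and so $x_n\to p$. $\square$
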